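\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\C}{C}
\DeclareMathOperator{\CD}{CD}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\newcommand{\DSPACE}{\mathrm{DSPACE}}
\newcommand{\NSPACE}{\mathrm{NSPACE}}
\newcommand{\Iter}{\mathrm{Iter}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{On the space needed to explain a string}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A string is called stochastic if it is a typical element of a simple set.
Milovanov argued that for space-bounded complexity all strings are stochastic,
provided the set may use polynomially more space than the tests of typicality.
We determine how far this overhead can be reduced. As in his definition of
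randomness deficiency, the tests have oracle access to the set.

For tests with space $m\ge n$ and for $2\le\beta\le n$, every $n$-bit string has
deficiency at most $\beta$ in a set of complexity $O(\log m)$ that is decidable in
space $O(mn/\beta)$. Let $m,s,\beta$ be functions of regular polynomial growth with
$s\ge m\ge cn$ and $2\le\beta\le n^{1-\eps}$, where $c$ depends on $\eps$. We prove
that space $O(s)$ suffices if and only if every space-$O(m)$ transformation of
tables of size $2^{O(n)}$ can be iterated $n/\beta$ times in space $O(s)$. Allowing
sets of complexity $(1-\eps)n$ makes no difference. In particular, for
linear-space tests and constant deficiency, any such bound $s=o(n^2)$ would
improve Savitch's theorem. The main tool is a code that can be list decoded in
small space from a sparse set of noisy positions.
\end{abstract}

\section{Introduction}
This section recalls the definitions, states the results and compares them with
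earlier work. Strings are binary, $|x|$ is the length of $x$, logarithms are
binary, and $\C(x\cnd y)$ is conditional Kolmogorov complexity.

\subsection{Stochastic Strings}
A \emph{model} for a string $x$ of length $n$ is a set $A\subseteq\bits^n$ that
contains $x$. There are two standard measures of how badly a model fits: the
\emph{randomness deficiency} $\log|A|-\C(x\cnd A)$ and the \emph{optimality
deficiency} $\C(A)+\log|A|-\C(x)$. A string is \emph{stochastic} if it has a
model with small complexity and small randomness deficiency.

Shen~\cite{shen} proved that some strings are not stochastic. Vereshchagin and
Vit\'anyi~\cite{vv} proved that the two deficiencies give, with logarithmic
precision, the same trade-off between the complexity of a model and its fit.

\subsection{Space-bounded Stochasticity}
We use the definitions of Milovanov~\cite{mil}. For a finite set $A$ let
$\CD^s(A)$ be the length of a shortest program that decides $A$ and uses space
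at most $s$ on every input. We write $\CD^\infty(A)$ if the space is not
restricted. Let $\CD^m(x)=\CD^m(\{x\})$, and let $\CD^m(x\cnd A)$ be the same
quantity for programs with oracle $A$.\footnote{Programs are run on a universal
machine $V$. For every (oracle) machine $U$, a $U$-program can be replaced by a
$V$-program that is longer by an additive constant and uses more space by a
constant factor. The constants depend only on $U$ and $V$. Programs and inputs
are read-only, and oracle queries count towards the space.}
The space-bounded deficiencies are
\begin{align*}
d^m(x\cnd A)&=\log|A|-\CD^m(x\cnd A),\\
\delta^{s,m}(x,A)&=\CD^s(A)+\log|A|-\CD^m(x).
\end{align*}
We call $s$ the space of the model and $m$ the space of the tests.

According to~\cite[Section~1.2]{mil}, in this setting every string is
stochastic. Restricted to one length, the argument is as follows. Let $m$ be at
least a large multiple of $n=|x|$ and let $k=\CD^m(x)$. Collect all strings
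that some program of length at most $k$ singles out among the $n$-bit strings
in space $m$. The resulting model $A$ has fewer than $2^{k+1}$ elements and
$\CD^{O(m)}(A)=O(\log m)$. So its optimality deficiency is logarithmic.

It is stated in~\cite{mil} that the randomness deficiency of such a model is
small too. This does not follow: a test need not be able to decide $A$ within
its own space, so the oracle may help it. We will see that this statement would
imply $\NSPACE(n)\subseteq\DSPACE(n\log n)$. The conclusion that all strings are
stochastic is nevertheless correct, because the construction can be iterated.

\begin{theorem}\label{upper}
There is a constant $c$ such that for all integers $m\ge n\ge\beta\ge2$, every
string $x$ of length $n$ has a model $A$ with
\[
\CD^{cmn/\beta}(A)\le c\log m\qquad\text{and}\qquad d^m(x\cnd A)\le\beta .
\]
\end{theorem}

This theorem is easy. Our subject is the factor $n/\beta$ in its space bound.

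\subsection{Strings That Are Hard to Explain}
A \emph{table} is a function $f\colon\bits^k\to\bits$. A \emph{rule} working in
space $S(k)\ge k$ is an oracle machine $F$ that, for every table $f$ and every
$u\in\bits^k$, outputs a bit $F^f(u)$ in space $S(k)$. For every $k$ a rule
defines the \emph{iterates}
\[
f_0\equiv0,\qquad f_{t+1}=F^{f_t}.
\]
Recursion computes $f_t(u)$ in space $O(t\cdot S(k))$. If the rule squares a
Boolean matrix, this recursion is Savitch's algorithm~\cite{sav}.

We construct a string such that any model that fits it gives away all the
iterates, unless the model is almost as long as the string. This result uses no
unproved assumptions.

\begin{theorem}\label{example}
For every $\eps\in(0,1)$ there is a constant $c$ such that for every rule $F$
working in space $S(k)$ there are a constant $c_F$ and an oracle algorithm $R$
with the following properties. Let $n,\lambda,b$ be integers with
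$c\le\lambda\le n$ and $1\le b\le n^{1-\eps}$. Put
\[
k=\lfloor n/\lambda\rfloor,\qquad T=\lfloor n/(cb)\rfloor,\qquad m=cn+c_FS(k).
\]

\textup{(a)} Given $n,\lambda,b$, a number $t\le T$, a string $u\in\bits^k$ and
any oracle $A\subseteq\bits^n$, the algorithm $R$ uses space $O(m)$ and either
outputs $f_t(u)$ or reports failure.

\textup{(b)} There is a string $x$ of length $n$ such that for every model $A$
for $x$ with $\CD^\infty(A)\le(1-\eps)n$, either $R$ with oracle $A$ succeeds
for all $t\le T$ and all $u$, or
\[
d^m(x\cnd A)\ge b-2\log(\lambda b)-c_F .
\]
\end{theorem}

\subsection{The Exact Overhead}
Let $\Iter(m,T)$ be the class of languages that are decided by iterating a rule
$O(T)$ times. More precisely, $L\in\Iter(m,T)$ if there are an integer $e\ge1$
and a rule working in space $O(m(k))$ such that for all long enough $u$
\[
u\in L\iff f_t(u0^{k-|u|})=1,\qquad\text{where } k=e|u|,\quad
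t=e\lceil T(|u|)\rceil .
\]
Call an integer function of $n$ \emph{regular} if it is computable in space
$O(n)$ and is $\Theta(n^a\log^{a'}n)$ for some real $a,a'$. For regular $m\ge n$
and $\beta\le n$, recursion gives $\Iter(m,n/\beta)\subseteq\DSPACE(mn/\beta)$.
Our main result says that Theorem~\ref{upper} can be improved exactly as far as
this inclusion can.

\begin{theorem}\label{main}
For every $\eps\in(0,1)$ there is a constant $c$ with the following property.
Let $m,s,\beta$ be regular functions with $cn\le m(n)\le s(n)$ and
$2\le\beta(n)\le n^{1-\eps}$ for large $n$. Then the following are equivalent.

\textup{(a)} For large $n$, every string $x$ of length $n$ has a model $A$ with
\[
\CD^{O(s)}(A)=O(\log n)\qquad\text{and}\qquad d^m(x\cnd A)\le\beta .
\]

\textup{(b)} For large $n$, every string $x$ of length $n$ has a model $A$ with
\[
\CD^{O(s)}(A)\le(1-\eps)n\qquad\text{and}\qquad d^m(x\cnd A)\le O(\beta).
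\]

\textup{(c)} $\Iter(m,n/\beta)\subseteq\DSPACE(s)$.
\end{theorem}

The constants hidden in (a) and (b) do not depend on $n$ and $x$. Note that the
model $\{x\}$ has complexity $n+O(1)$ and fits perfectly. Thus models that are
only slightly simpler than this trivial one are, in the worst case, no more
useful than models of logarithmic complexity.

\begin{corollary}\label{cor}
Let $m,s,\beta$ be as in Theorem~\ref{main}.

\textup{(i)} If \textup{(b)} holds, then every language accepted
nondeterministically in linear space and time $2^{O(n/\beta)}$ belongs to
$\DSPACE(s)$. In particular,
\begin{align*}
\NSPACE(n)&\subseteq\DSPACE(s(n))&&\text{if }\beta=O(1),\\
\NSPACE(n)&\subseteq\DSPACE(s(n\lceil\log n\rceil))&&\text{if }\beta=O(\log n).
\end{align*}

\textup{(ii)} If $\mathrm{L}=\mathrm{P}$, then \textup{(a)} holds.
\end{corollary}

For $m=\Theta(n)$ the bound of Theorem~\ref{upper} is $O(n^2/\beta)$, which is
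also Savitch's bound for the class in~(i). For example, take $m=cn$. In space
$O(n^2)$ every string has a model of complexity $O(\log n)$ and deficiency at
most~$2$. Now let $s\ge m$ be a regular function with
$\NSPACE(n)\not\subseteq\DSPACE(s)$. Then for every constant $e$, infinitely many
strings have no model in space $e\cdot s(n)$ with complexity at most $(1-\eps)n$
and deficiency at most~$e$. For the optimality deficiency, as we saw, linear
space is always enough.

These lower bounds on the space are conditional. By~(ii), an unconditional
refutation of~(b) would separate $\mathrm{L}$ from $\mathrm{P}$.

\subsection{Earlier Work}
Milovanov and Vereshchagin~\cite{mv} obtained non-stochastic strings for
polynomial time under complexity assumptions. We know of no earlier lower bound
for models that have more space than their tests. The numbered theorems
of~\cite{mil} are not affected by our results.

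The closest result is in a different area. Dwork, Kim, Reingold, Rothblum and
Yona~\cite{oi} study predictors that must fool distinguishers with oracle access
to the predictor. They construct such predictors by iteration, as we do in
Theorem~\ref{upper}. They also prove conditional lower bounds on the running
time, in which a distinguisher uses the predictor's answers on one level of a
hard computation to check the next level. We use this idea. Their results
concern distributions and are tight up to a polynomial. We deal with one string,
can lose only a constant factor in space, and must allow the model to hard-wire
almost all of the data.

Compressing a computation level by level goes back to Impagliazzo and
Wigderson~\cite{iw}; for small space see~\cite{dpt,dptw}. The ingredients of our
code are credited where they appear.

\section{Proof of Theorem~\ref{example}}
\subsection{Sketch of the proof}
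We take $x=(y,w_1,\dots,w_T)$, where $w_t$ is the symbol at position $y$ of an
encoding of the table $f_t$. A symbol has $O(b)$ bits, so there is room for
$\Omega(n/b)$ of them. Suppose that a test has extracted $f_{t-1}$ from a model
$A$. Then it can compute $f_t$ and find the elements of $A$ whose $t$-th symbol
is right. If they are rare, then $x$ is not typical in $A$. Otherwise $A$ is a
noisy copy of the encoding of $f_t$. In this case the test finds a short
description of $f_t$ relative to $A$ and forgets $f_{t-1}$, so its space does
not grow with~$t$.

The difficulty is in the code. A model of complexity $(1-\eps)n$ may mention
only a tiny fraction of the positions, and only a $2^{-b}$ fraction of its
symbols need be right. From this we must recover a table of size
$2^{\Omega(n)}$ in space $O(n)$.

\subsection{Main lemma}
A \emph{code} assigns a function to every table $f$. It comes with two oracle
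algorithms, which know all numerical parameters. The \emph{encoder} computes
this function with oracle $f$. The \emph{decoder} gets some other oracle and an
advice string, and computes a table. We say that $f$ is \emph{decodable} from an
oracle if for some advice this table is $f$. Both algorithms halt within their
space bounds for all oracles and all advice strings; this can be enforced by a
clock.

A \emph{sample} is a non-empty multiset $\Omega$ of pairs $(y,w)$. As an oracle
it returns the multiplicity of a given pair. Probabilities refer to a uniformly
chosen element of the multiset. We may assume that $\eps$ is rational.

\begin{lemma}\label{mainlemma}
For every $\eps\in(0,1)$ there is an integer $c$ such that for all large $n$,
all $k\le n/c$ and $1\le b\le n^{1-\eps}$ there is a code
\[
H_f\colon\bits^n\to\bits^{cb}
\]
for tables $f\colon\bits^k\to\bits$, with space and advice length $O(n)$, that
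has the following property. Let $\Omega$ be a sample of size at most $2^{2n}$ in
which every value of $y$ has probability at most $2^{-\eps n}$. If
$\Pr[w=H_f(y)]\ge2^{-b}$, then $f$ is decodable from $\Omega$.
\end{lemma}

Here and below one pair of algorithms serves all values of $n$, $k$ and $b$.

\begin{proof}[Theorem~\ref{example} from Lemma~\ref{mainlemma}]
Let $n_0=n-\lfloor\eps n/4\rfloor$. Apply the lemma with $n_0$ and $\eps/3$ in
place of $n$ and $\eps$, and let $c_0$ be its constant. If $c$ is large, then
$k\le n_0/c_0$, $b\le n_0^{1-\eps/3}$ and $Tc_0b\le n-n_0$. Cut every $n$-bit
string into a prefix $y$ of length $n_0$, blocks $w_1,\dots,w_T$ of length
$c_0b$, and a remainder. For $A\subseteq\bits^n$ let $\Omega_t$ be the multiset
of the pairs $(y,w_t)$ taken from all elements of $A$. Its multiplicities are
computable with oracle $A$ in space $O(n)$.

\emph{The algorithm.} At stage $t=1,2,\dots$ the algorithm $R$ looks for an
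advice $a_t$ with which the decoder computes $f_t$ from $\Omega_t$. The advice
$a_{t-1}$ lets it compute $f_{t-1}$ (no advice is needed for $f_0$), and hence
$f_t=F^{f_{t-1}}$. So it can try all candidates for $a_t$ and check each on all
inputs. If none is right, it reports failure. Otherwise it keeps the first right
one and erases $a_{t-1}$. When it has completed the requested stage, it outputs
$f_t(u)$. Only two advice strings are stored at a time, so the space is
$O(n+S(k))$. This proves~(a).

\emph{The string.} At least $2^{n_0}\ge2^{(1-\eps/4)n}$ strings satisfy
$w_t=H_{f_t}(y)$ for all $t\le T$. There are fewer than $2^{(1-\eps)n+1}$ sets
with $\CD^\infty(A)\le(1-\eps)n$. Those of them that have at most
$2^{3\eps n/4-1}$ elements cover fewer than $2^{(1-\eps/4)n}$ strings. Let $x$
be a string that satisfies all $T$ equations and is not covered.

Let $A$ be a model for $x$ with $\CD^\infty(A)\le(1-\eps)n$. By the choice of
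$x$, every value of $y$ has probability at most
\[
2^{\eps n/4}/|A|\le2^{1-\eps n/2}\le2^{-\eps n_0/3}
\]
in each $\Omega_t$. Suppose that $R$ fails at stage $t\le T$. Then $f_t$ is not
decodable from $\Omega_t$. By the lemma the set
\[
B=\{(y,w_1,\dots)\in A\mid w_t=H_{f_t}(y)\}
\]
has fewer than $2^{-b}|A|$ elements. It contains $x$.

\emph{The test.} Describe $x$ by self-delimiting codes of $F$, $\lambda$ and
$b$, followed by the ordinal number of $x$ in $B$. This takes at most
$\log|A|-b+2\log(\lambda b)$ bits plus a constant depending on $F$.

The description is interpreted by the following machine $U$. It finds $n$ by
searching for the first string in $A$, and rejects inputs of any other length.
It runs the stages of $R$ until the first failure, which gives $t$ and
$a_{t-1}$. Now it can compute $f_t$ and decide $B$. It accepts its input if this
input is the element of $B$ with the given number.

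The machine $U$ reads $F$ from the description, so $U$ depends only on $\eps$.
It uses space $O(n)$, with a constant depending only on $\eps$, plus the space
$O(S(k))$ needed to simulate $F$. Passing from $U$ to $V$ and taking $c$ and
$c_F$ large enough, we get
$\CD^m(x\cnd A)\le\log|A|-b+2\log(\lambda b)+c_F$.
\end{proof}

\subsection{Decoding in small space. Proof of the main lemma}
Fix a rational $\gamma\in(0,1)$ and put $\ell=\lceil k^{1-\gamma}\rceil$. In this
subsection $k$ is large, and the constants may depend on $\gamma$. We start from
a code that has long symbols and tolerates only a moderate loss of positions.

\begin{lemma}\label{lists}
There is a code $E_f\colon\bits^p\to\bits^{O(\ell)}$ with $p=O(k)$, and with
space and advice length $O(k)$, that has the following property. Let every
$z\in\bits^p$ be assigned a list $\Lambda(z)$ of at most $2^\ell$ symbols. If
$E_f(z)\in\Lambda(z)$ for at least a $2^{-\ell}$ fraction of all $z$, then $f$
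is decodable from an oracle for membership in the lists.
\end{lemma}

The proof is in the Appendix. Next we shorten the symbols and allow an
exponentially small fraction of positions. For this we need the following
generator.

\begin{theorem}[\cite{aghp}]\label{bias}
Identify $\bits^e$ with the field of size $2^e$. Let
$g\colon\bits^{2e}\to\bits^N$ map $(\xi,\eta)$ to the sequence of the inner
products $\langle\xi^i,\eta\rangle\bmod2$, $0\le i<N$. Then $g$ has bias at most
$N2^{-e}$, that is, $|\Ex(-1)^{\langle a,g(\xi,\eta)\rangle}|\le N2^{-e}$ for
every non-zero $a\in\bits^N$.
\end{theorem}

Every bit of $g$ is computable in space $O(e+\log N)$.

\begin{lemma}\label{dense}
There is an integer $c_1$ such that for $1\le b\le\ell/4$ there is a code
$G_f\colon\bits^{c_1k}\to\bits^{2b+6}$ with the following property. Let $\Omega$
be a sample in which every value of $y$ has probability at most $2^{k-c_1k}$. If
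$\Pr[w=G_f(y)]\ge2^{-b}$, then $f$ is decodable from $\Omega$. The advice length
and the space of the encoder are $O(k)$, and the space of the decoder is
$O(k+\log|\Omega|)$.
\end{lemma}

The code reads $E_f$ along an expander walk~\cite{aks} and hashes the result by
an almost $j$-wise independent function~\cite{nn}. The moment argument that
bounds the lists is similar to one of Raz~\cite{raz}.

\begin{proof}
Put
\[
b'=2b+6,\quad \rho=2^{-b-2},\quad r=\lceil4k/\ell\rceil+1,\quad
j=\lceil8k/b'\rceil,\quad K=jb'.
\]
Note that $\rho/2=2^{-b'/2}$, $\rho\ge2^{-k}$ and $8k\le K\le9k$.

\emph{Walks.} Theorem~\ref{bias} with $N=p$ and $e=2\ell$ gives a generator of
bias at most $2^{-\ell}$. A \emph{walk} $v$ consists of a point
$z_1\in\bits^p$ and $r-1$ seeds of this generator, so it has $O(k)$ bits. It
visits $z_1,\dots,z_r$, where $z_{i+1}$ is the sum modulo $2$ of $z_i$ and the
output on the $i$-th seed.

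The eigenvectors of the transition matrix are the characters of $\bits^p$. Hence
this matrix differs from the matrix with all entries $2^{-p}$ by a matrix of
norm at most $2^{-\ell}$. If $W\subseteq\bits^p$ has density less than
$2^{-\ell}$, then its $W\times W$ submatrix has norm at most $2^{1-\ell}$. So
for such $W$ and a uniform $v$
\begin{equation}\label{walk}
\Pr[z_1,\dots,z_r\in W]\le2^{(1-\ell)(r-1)}\le2^{-3k}.
\end{equation}

\emph{Hashing.} A \emph{word} $M$ is a tuple of $r$ symbols of the code $E$. It
has $O(k)$ bits. Identify the pairs $(M,i)$, $1\le i\le b'$, with distinct
elements $\xi$ of a field of size $2^{O(k)}$. Let $\varphi(M,i)$ be
$(1,\xi,\dots,\xi^{K-1})$, written as a string of $N=O(k^2)$ bits. By the
Vandermonde determinant any $K$ of these strings are linearly independent
modulo $2$.

Theorem~\ref{bias} with this $N$ and $e=2K$ gives a generator $g$ of bias at
most $2^{-K}$. For a seed $u$ let $h_u(M)$ consist of the $b'$ bits
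$\langle\varphi(M,i),g(u)\rangle$. If $M^1,\dots,M^j$ are distinct and $u$ is
uniform, then every non-empty parity of the $K$ bits of
$h_u(M^1),\dots,h_u(M^j)$ has bias at most $2^{-K}$. By Fourier inversion every
value of these bits has probability at most $2^{1-K}$. Therefore
\begin{equation}\label{hash}
\Pr[h_u(M^1)=\dots=h_u(M^j)]\le2^{b'+1-K}.
\end{equation}

\emph{The code.} A position $y$ consists of a walk $v$, a seed $u$, and unused
bits that bring its length to $c_1k$. Let
\[
M_f(v)=(E_f(z_1),\dots,E_f(z_r)),\qquad G_f(y)=h_u(M_f(v)).
\]
This is computable in space $O(k)$, since the inner products can be accumulated
bit by bit.

\emph{Lists of words.} From now on probabilities refer to $\Omega$. Every pair
$(v,u)$ is at most $2^k$ times as likely as under the uniform distribution. Call
$v$ \emph{heavy} if its probability is at least $2^{-k-|v|}$. The other walks
have total probability at most $2^{-k}\le\rho$. Conditioned on a heavy $v$,
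every $u$ is at most $2^{2k}$ times as likely as under the uniform distribution.
For a heavy $v$ let
\[
L_v=\{M\mid\Pr[w=h_u(M)\cnd v]\ge\rho\},
\]
and for the other walks let $L_v=\emptyset$.

We claim that $|L_v|<2j/\rho$. Suppose not, and condition on $v$. Let $X$ be the
number of $M\in L_v$ with $h_u(M)=w$, so $\Ex X\ge\rho|L_v|\ge2j$. These words
form at least $\max(X-j,0)^j$ ordered $j$-tuples with distinct entries. By
convexity the expectation of this number is at least $(\rho|L_v|/2)^j$. Hence
some fixed $j$ distinct words are all hashed to $w$ with probability at least
$(\rho/2)^j=2^{-K/2}$. By~\eqref{hash} this probability is at most
$2^{2k+b'+1-K}$. This contradicts $K\ge8k$.

Call $v$ \emph{good} if $M_f(v)\in L_v$. The event $w=G_f(y)$ has probability at
least $4\rho$. Walks that are not heavy contribute at most $\rho$ to it, and so
do heavy walks that are not good. Thus $v$ is good with probability at least
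$2\rho$.

\emph{Lists of symbols.} Choose $i\in\{1,\dots,r\}$ uniformly and independently
of $(y,w)$. Let $\Lambda(z)$ consist of the symbols $a$ such that
\[
\Pr[z_i=z\text{ and some }M\in L_v\text{ has }M_i=a]>\frac{\rho}{r}\Pr[z_i=z].
\]
The left-hand sides add up over $a$ to at most $(2j/\rho)\Pr[z_i=z]$. So
$|\Lambda(z)|\le2jr/\rho^2\le2^\ell$, because $b\le\ell/4$.

Let $W=\{z\mid E_f(z)\in\Lambda(z)\}$. If $v$ is good, then some $M\in L_v$ has
$M_i=E_f(z_i)$. Summing over $z\notin W$ we get
\[
\Pr[v\text{ is good and }z_i\notin W]\le\rho/r .
\]
So the probability that $v$ is good and visits a point outside $W$ is at most
$\rho$. Hence $v$ stays in $W$ with probability at least $\rho\ge2^{-k}$, and a
uniform walk does so with probability at least $2^{-2k}$. By~\eqref{walk} the
density of $W$ is at least $2^{-\ell}$.

Membership in $L_v$ and in $\Lambda(z)$ is decided by counting, in space
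$O(k+\log|\Omega|)$. It remains to run the decoder of Lemma~\ref{lists}.
\end{proof}

In Lemma~\ref{dense} the entropy of $y$ has to be close to its length. To remove
this restriction we use Zuckerman's somewhere condenser~\cite{zuck}. We need its
space complexity, so we repeat the short proof in the Appendix.

\begin{lemma}\label{cond}
For all $\theta,\eps\in(0,1)$ there is a power of two $D$ such that for large $n$
there are $n'=\Theta(n)$ and maps $\pi_1,\dots,\pi_D\colon\bits^n\to\bits^{n'}$,
computable in space $O(n)$, with the following property. For any sets
$B_1,\dots,B_D$ of size at most $2^{(1-\theta)n'}$, at most $2^{\eps n/2}$
strings $y$ satisfy $\pi_i(y)\in B_i$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{mainlemma}]
Take $\gamma=\eps/2$, the constant $c_1$ of Lemma~\ref{dense}, and the maps of
Lemma~\ref{cond} for $\theta=1/(2c_1)$. If $c$ is large, we can add dummy
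variables to the table so that $k=\lfloor n'/c_1\rfloor=\Theta(n)$. Let
$b_1=b+1+\log D$. For large $n$ we have $b_1\le\ell/4$. Take the code $G$ of
Lemma~\ref{dense} for $b_1$, and apply it to $n'$-bit strings by ignoring all but
their first $c_1k$ bits. Define
\[
H_f(y)=\bigl(G_f(\pi_1(y)),\dots,G_f(\pi_D(y))\bigr),
\]
padded with zeros to $cb$ bits.

Let $\Omega$ and $f$ satisfy the assumptions. Let $B_i$ be the set of the values
that $\pi_i(y)$ takes with probability greater than $2^{-(1-\theta)n'}$. By
Lemma~\ref{cond}, the probability that $\pi_i(y)\in B_i$ for all $i$ is at most
$2^{-\eps n/2}\le2^{-b-1}$. So for some $i$
\[
\Pr[w=H_f(y)\text{ and }\pi_i(y)\notin B_i]\ge2^{-b-1}/D=2^{-b_1}.
\]
Put this $i$ into the advice. Delete from $\Omega$ the pairs with
$\pi_i(y)\in B_i$. In each remaining pair replace $y$ by $\pi_i(y)$ and $w$ by
its $i$-th block.

The new sample agrees with $G_f$ with probability at least $2^{-b_1}$. Its size
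is at least $2^{-b_1}|\Omega|$, so every first component has probability at most
$2^{b_1+\theta n'-n'}\le2^{k-n'}$. Hence every prefix of length $c_1k$ has
probability at most $2^{k-c_1k}$. The multiplicities of the new sample are
computable from $\Omega$ in space $O(n)$, and Lemma~\ref{dense} applies.
\end{proof}

\section{Proof of Theorems~\ref{upper} and~\ref{main}}
\begin{proof}[Proof of Theorem~\ref{upper}]
For $A\subseteq\bits^n$ define $\Phi(A)\subseteq A$ as follows. A string $y\in A$
is in $\Phi(A)$ if some program of length less than $\log|A|-\beta$ with oracle
$A$ halts in space $m$ on all $n$-bit inputs and accepts exactly one of them,
namely $y$. Counting programs gives $|\Phi(A)|\le2^{1-\beta}|A|$. With oracle $A$
the set $\Phi(A)$ is decidable in space $O(m)$ by exhaustive search; a counter
of $O(m)$ bits detects loops.

Let $A_0=\bits^n$ and $A_{t+1}=\Phi(A_t)$. If $A_t\ne\emptyset$, then
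$t\le n/(\beta-1)\le2n/\beta$. Take the last $t$ with $x\in A_t$. Since
$x\notin\Phi(A_t)$, we have $d^m(x\cnd A_t)\le\beta$. Given $n,m,\beta$ and $t$,
recursion of depth $t$ decides $A_t$ in space $O(mn/\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $c_0\ge1$ be the constant of Theorem~\ref{example} for $\eps/2$, and let
$c=2c_0$. Clearly (a) implies~(b).

\emph{\textup{(b)} implies \textup{(c)}.} Let the integer $e_1$ bound both hidden
constants in~(b). Let $L\in\Iter(m,n/\beta)$ be given by an integer $e$ and a
rule $F$ working in space $S(k)=O(m(k))$. For an input $u$ put
\[
k=e|u|,\qquad n=\lambda k,\qquad
b=2\lceil e_1\beta(n)+2\log\lambda+c_F\rceil+17,
\]
where the constant $\lambda$ is chosen below. Since $2\log b<b/2$, we have
\begin{equation}\label{gap}
b-2\log(\lambda b)-c_F>e_1\beta(n).
\end{equation}
The exponent $a$ in the definition of regularity is at least $1$ for $m$ and at
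most $1-\eps$ for $\beta$. So for every fixed $\lambda\ge2$ and long enough $u$
\[
m(n)\ge\Omega(\lambda)\cdot m(k),\qquad
\frac nb\ge\Omega\Bigl(\frac{\lambda^{\eps}}{\log\lambda}\Bigr)\cdot
\frac{|u|}{\beta(|u|)},
\]
with constants independent of $\lambda$. Fix $\lambda\ge c_0$ so large that for
long $u$
\[
c_0n+c_FS(k)\le m(n)\qquad\text{and}\qquad
\lfloor n/(c_0b)\rfloor\ge t:=e\lceil|u|/\beta(|u|)\rceil .
\]
For long $u$ we also have $b\le n^{1-\eps/2}$.

Let $x$ be the string from Theorem~\ref{example} and let $A$ be its model
from~(b). The deficiency does not decrease when the tests get more space. So
by~\eqref{gap} the algorithm $R$ with oracle $A$ succeeds.

To decide whether $u\in L$, go through all programs of length at most $n$. For
each of them ask $R$ for $f_t(u0^{k-|u|})$, using as the oracle the set of
$n$-bit strings that the program accepts in space $e_1s(n)$. One of these sets
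is $A$, so some run gives an answer. By Theorem~\ref{example}(a) every answer is
correct. The space is $O(s(n))=O(s(|u|))$.

\emph{\textup{(c)} implies \textup{(a)}.} Consider $\Phi$ and the sets $A_t$ from
the proof of Theorem~\ref{upper}, for $m(n)$ and $\beta(n)$. Choose $e$ so that
$e\lceil2n/\beta(2n)\rceil>2n/\beta(n)$ for large $n$. For $k=2en$ read the first
$2n$ bits of an argument of a table as a pair $(y,t)$ of an $n$-bit string and
an $n$-bit number. Define a rule by $F^f(y,0)=1$ and
\[
F^f(y,t+1)=1\iff y\in\Phi(\{y'\mid f(y',t)=1\}).
\]
The rule ignores the other bits of its input and sets them to zero in its
queries. For other $k$ it outputs $0$. It works in space $O(m(k))$.

By induction on $t$, the function $f_i(\cdot,t)$ is the characteristic function
of $A_t$ for all $i>t$. So for large $n$ and $t\le2n/\beta(n)$, the language
defined by $F$ and $e$ contains $(y,t)$ if and only if $y\in A_t$. By~(c) this
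language is decidable in space $O(s)$. Hard-wiring $n$ and $t$ gives
$\CD^{O(s)}(A_t)=O(\log n)$. We already know that every $x$ has deficiency at
most $\beta$ in one of these sets.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Take a nondeterministic machine with linear space and time $2^{O(n/\beta)}$,
and include its input in its configurations. For large $e$ we can encode pairs
of configurations by strings of length $k=en$ that end with $1$. On a pair
$(v,v')$ let the rule output $1$ if $v'$ is reachable from $v$ in at most one
step, or if $f(v,v'')=f(v'',v')=1$ for some $v''$. On $u0^{k-n}$ let it output
$1$ if $f(v,v')=1$ for the initial configuration $v$ on $u$ and some accepting
$v'$.

On pairs, $f_t$ is reachability in at most $2^{t-1}$ steps. So for large $e$
this rule puts the language into $\Iter(m,n/\beta)$, and we apply~(c). A machine
with linear space needs only time $2^{O(n)}$, which settles the case
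$\beta=O(1)$. For $\beta=O(\log n)$ first pad the input to length
$n\lceil\log n\rceil$.

(ii) Writing out the iterates one after another decides a language from
$\Iter(m,n/\beta)$ in time $2^{O(m)}$. If $\mathrm L=\mathrm P$, then by padding
this language is in $\DSPACE(m)$. So (c) holds.
\end{proof}

\section*{Open questions}
Does Theorem~\ref{main} hold for all regular $\beta=o(n)$?

For $m$ much larger than $n$, Corollary~\ref{cor} accounts only for space
$n^2/\beta$. Does some standard assumption imply that $\Iter(m,n/\beta)$
requires space $\Omega(mn/\beta)$?

\section*{Appendix}
\subsection*{Polynomials and curves}
To prove Lemma~\ref{lists} we write a message as a polynomial, restrict it to a
curve, and treat the restriction as a new and shorter message. The decoder
filters candidates by their value at one point, as in~\cite{stv}, and takes a
plurality vote, as in~\cite{ijkw}. It never solves a system of linear equations.

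\begin{proof}[Proof of Lemma~\ref{lists}]
\emph{Parameters.} Let $\mu=\lceil k^\gamma\rceil$, $J=\lceil1/\gamma\rceil+1$
and $N_0=2^k$. For $0\le i<J$ let $\F_i$ be the field of size
$q_i=2^{10(J-i)\ell}$, let $d_i$ be the least integer with
$\binom{\mu+d_i}{\mu}\ge N_i$, and let $N_{i+1}=(3d_i+1)\log q_i$.

Since $\binom{\mu+d}{\mu}\ge(1+d/\mu)^\mu$, we have
$1\le d_i\le\mu N_i^{1/\mu}$. As $\mu\ell=O(k)$, this gives
$N_{i+1}\le k^2N_i^{1/\mu}$, and by induction $\log N_i\le k/\mu^i+4\log k$.
Hence $d_i\le2^{2\ell}$ for all $i$, and $N_{J-1}\le2k^4$. Since
$\binom{\mu+d}{\mu}\ge\mu^d/d!$, the last bound gives
$d_{J-1}\le\lceil5/\gamma\rceil$. Therefore $N_J=O(\ell)$.

\emph{The code.} We define codes $E^i$ for messages $g$ of $N_i$ bits, and take
$E=E^0$. The code $E^J$ has one position, and the symbol there is the message.

Let $i<J$. Let $P_g$ be the polynomial over $\F_i$ in $\mu$ variables whose
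coefficients at the first $N_i$ monomials of degree at most $d_i$ are the bits of
$g$, the other coefficients being zero. A \emph{curve} is a map
$\Gamma\colon\F_i\to\F_i^\mu$ whose coordinates are polynomials of degree at
most $3$. It is given by $4\mu\log q_i=O(k)$ bits. The coefficients of
$P_g\circ\Gamma$ form a message of $N_{i+1}$ bits. Put
\[
E^i_g(\Gamma,z)=E^{i+1}_{P_g\circ\Gamma}(z).
\]

Values of a polynomial are computed from its coefficients by summation.
Conversely, if the degree of $P$ is less than $q_i-1$, then its coefficient at a
monomial $v^e$ of degree less than $q_i-1$ is $\sum_vP(v)v^{-e}$. The sum is over
all points with non-zero coordinates. This applies both to $P_g$ and to
$P_g\circ\Gamma$.

Points, monomials and curves have $O(k)$ bits. Messages and polynomials are
never stored: their bits are recomputed on demand. As $J$ is constant, the
encoder works in space $O(k)$.

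\emph{The decoder.} We prove the following by downward induction on $i$. There
is a decoder for $E^i$ with space and advice length $O(k)$ such that, if lists of
size at most $2^\ell$ contain the symbol of $E^i_g$ in at least a $2^{-\ell-i}$
fraction of the positions, then it computes $g$ for at least a
$2^{-10(J-i)\ell-\ell}$ fraction of the advice strings. The case $i=0$ gives the
lemma. For $i=J$ the advice is an $\ell$-bit index in the only list.

Let $i<J$ and write $q,d,P$ for $q_i,d_i,P_g$. Choose a curve $\Gamma$ and an
advice for $E^{i+1}$ at random. Let $Q$ be the polynomial of degree at most $3d$
that the decoder for $E^{i+1}$ computes from the lists $\Lambda(\Gamma,\cdot)$.
Let $\mathcal E$ be the event $Q=P\circ\Gamma$ and let $\sigma=\Pr[\mathcal E]$.
For at least a $2^{-\ell-i-1}$ fraction of the curves, these lists are right in
at least a $2^{-\ell-i-1}$ fraction of the positions. So by the induction
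hypothesis
\[
\sigma\ge2^{-\ell-i-1}\cdot2^{-10(J-i-1)\ell-\ell}\ge2^{7\ell}/q .
\]

Split $\F_i$ into the $q/2$ pairs $\{\tau,\tau+1\}$ and fix a representative of
each. Choose a representative $\tau$ independently at random, and put
$u=\Gamma(\tau)$ and $v=\Gamma(\tau+1)$. The values of a random curve at any four
points are uniform and independent. So for a fixed $\tau$ the pair $(u,v)$ is
uniform, and the pairs for two different $\tau$ are independent. Define
\begin{align*}
\mathrm{right}(u,v)&=\Pr[\mathcal E\cnd u,v],\\
\mathrm{wrong}(u,v)&=\Pr[\text{not }\mathcal E,\text{ but }Q(\tau)=P(u)\cnd u,v].
\end{align*}
Different polynomials of degree at most $3d$ agree in at most $3d$ points. So
the mean of $\mathrm{wrong}$ is at most $6d/q$, and $\mathrm{wrong}\ge\sigma/2$
for at most a $12d/(q\sigma)$ fraction of the pairs.

Let $\nu$ be the fraction of the pairs with $\mathrm{right}<\sigma/2$, and let
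$X(\Gamma)$ be the fraction of the $\tau$ that give such a pair. The mean of $X$
is $\nu$ and its variance is at most $2\nu/q$. Also
$\Ex[1_{\mathcal E}X]\le\nu\sigma/2$. By the Cauchy--Schwarz inequality
\[
\nu\sigma/2\le\Ex[1_{\mathcal E}(\nu-X)]\le\sqrt{2\sigma\nu/q},
\]
so $\nu\le8/(q\sigma)$. Thus $\mathrm{right}>\mathrm{wrong}$ for all pairs except
at most a $20d/(q\sigma)$ fraction. For at least half of all $u$, the fraction of
exceptional $v$ is at most
\[
\frac{40d}{q\sigma}\le40d\cdot2^{-7\ell}\le\frac1{3(d+1)}.
\]

The advice consists of a point and a field element. Suppose that it is
$(u,P(u))$ for such a $u$. These advice strings make up a fraction at least
$1/(2q)$, which is enough. For a point $v$ let $P'(v)$ be the first element $a$
that maximizes
\[
\Pr[Q(\tau)=P(u)\text{ and }Q(\tau+1)=a\cnd u,v].
\]
This probability is at least $\mathrm{right}(u,v)$ for $a=P(v)$ and at most
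$\mathrm{wrong}(u,v)$ for any other $a$. So $P'$ differs from $P$ in at most a
$1/(3(d+1))$ fraction of the points. It is computed in space $O(k)$ by counting
over all curves, all advice strings for $E^{i+1}$ and all $\tau$.

Finally we correct the errors. Let $\tau_0,\dots,\tau_d$ be the first $d+1$
non-zero elements of $\F_i$. For every $v$ and at least two thirds of the
directions $h\in\F_i^\mu$, the function $P'$ agrees with $P$ at all the points
$v+\tau_0h,\dots,v+\tau_dh$. For these $h$ Lagrange's formula gives $P(v)$. This
formula is a sum of products and is evaluated in space $O(k)$. A majority vote
over $h$ thus computes $P$ everywhere, and the coefficients of $P$ are the bits
of~$g$.
\end{proof}

\subsection*{Points and lines}
We use two bounds on the number of incidences between $M$ points and $M$ lines in
the plane over the prime field of size $p$. It is $O(M^{22/15})$ if
$M\le p^{4/3}$ \cite[Theorem~3]{sdz}, and it is always at most
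$M^2/p+M\sqrt p$~\cite{vinh}. For $p^{4/3}\le M\le p^{2-\theta}$ the second bound
is at most $M^{3/2-\theta/4}+M^{11/8}$. So for all $M\le p^{2-\theta}$ there are
$O(M^{3/2-\eta})$ incidences, where $\eta=\theta/30$.

\begin{proof}[Proof of Lemma~\ref{cond}]
Let $p$ be the least prime greater than $2^{\lceil n/3\rceil}$. Cut an $n$-bit
string into three numbers $a_1,a_2,a_3<p$. Map it to the line $Y=a_1X+a_2$ and to
the point $(a_3,a_1a_3+a_2)$ on this line. Both images are written with
$n_1=2\lceil n/3\rceil+2$ bits and are computable in space $O(n)$. Different
strings give different incidences.

Fix $\kappa\in(0,1-\theta]$. For large $n$ we have
$2^{\kappa n_1}\le p^{2-\theta}$. So the number of strings whose two images lie
in two given sets of size at most $2^{\kappa n_1}$ is
\[
O\bigl(2^{\kappa n_1(3/2-\eta)}\bigr)=O\bigl(2^{\kappa(1-2\eta/3)n}\bigr),
\]
which is at most $2^{\kappa(1-\eta/2)n}$ for large $n$.

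Apply the same construction to both images, and continue along a binary tree of
constant depth $h$, where $(1-\eta/2)^h\le\eps/2$. The $D=2^h$ leaves give the
maps $\pi_i$. For a vertex consider the strings that would be sent from this
vertex into $B_i$ for every leaf $i$ below it. By induction, at height $j$ the
logarithm of their number is at most $(1-\theta)(1-\eta/2)^j$ times their length.
At the root this is the required bound.
\end{proof}

\end{document}
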